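\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}

\title{Global tracking control of latent dynamic systems\\ without training data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a plant is seen only through images or network features, the usual route to a tracking guarantee is to learn its latent state from data that cover the state space. We prove that this stage can be omitted. We construct a single sampled-data controller that achieves exponential tracking from every initial state, along one trajectory, with no training data and no resets. The plant may be any triangular system in which each block has full authority over the velocity of the preceding one. This includes globally feedback linearizable systems, nonaffine inputs, and rigid-body attitude dynamics on $SO(3)$. The dynamics, the order, the latent dimension and the mixing function are unknown, and uncontrollable latents may affect both the observations and the plant. Apart from the topology of the state space, the only prior information is a countable list of growth rates, one of which bounds the plant. One fixed list covers all such plants built from polynomials, exponentials and logarithms, including smooth neural networks of any size. We also prove two limits. Without growth information, no deterministic causal controller works even for scalar second-order systems. With it, the triangular structure still cannot be replaced by reachability of the target.
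\end{abstract}

\section{Introduction}

A spacecraft or robot that is controlled from a camera does not measure its state $z$. It measures $x=g(z)$ for an unknown nonlinear map $g$, and its task is given by a reference $x_d=g(z_d)$ in the same space. Zhang and Xie \cite{zx} proved that asymptotic tracking is possible in this setting for plants
\begin{equation}
q^{(k)}=F(z)+B(z)u,\qquad z=(q,\dot q,\dots,q^{(k-1)}),
\label{chain}
\end{equation}
with known order $k$ and positive diagonal $B$. Building on \cite{zx2}, they learn an encoder and a latent model and then apply feedback linearization. Their guarantee assumes that the prediction loss has been minimized exactly over all states and inputs. If $l$ uncontrollable latents enter the observation, they use $l+1$ training environments. They leave open the control of more general nonlinear systems, and they do not address stability during learning.

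Other guarantees for control from rich observations also rely on a supply of data or on special dynamics. Episodic algorithms are known for linear \cite{mhammedi} and Lipschitz \cite{song} latent dynamics, and learning from one trajectory is possible for finite latent state spaces \cite{levine}. Recent identifiability theorems for predictive world models treat Gaussian latents \cite{klindt,cwm}. Other recent methods learn encoders that keep unstable modes \cite{toso} or provide linearizing coordinates \cite{kallinikidis} before the controller is designed.

Adaptive control needs no separate training stage. Universal controllers exist for linear systems \cite{martensson,fu}, and nonlinear versions of that problem are studied in \cite{pomet,ilchmann}. Adaptive feedback linearization and backstepping use a known parametrization \cite{sastry,kkm}. Prescribed-performance, funnel and data-driven controllers do without one \cite{bechlioulis,berger,fraile}, but they measure the triangular coordinates or an output of known relative degree. An unknown mixing function removes exactly this information. Uncalibrated visual servoing \cite{hosoda} and myopic control \cite{ornik} estimate the local response to the input, which does not by itself give global convergence.

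The global problem has two difficulties. First, the observation does not say which directions are positions and which are velocities, and $|x-x_d|$ may have many local minima. Second, the plant has momentum. An experiment cannot be undone by reversing the input, and it carries the state into a region where nothing has been measured and the drift may be much stronger. It is not evident that learning can ever catch up.

In this work, we show that it can. The main step is a recursive experiment that makes the unknown plant follow certain reversible flows, defined by orthogonal projection in observation space. These flows are never identified. They allow the controller to search any bounded part of the state space in arbitrarily short time. To our knowledge, the result is the first global tracking theorem for a nonparametric class of this kind in unknown coordinates, even in the feedback linearizable case.

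Several ingredients are borrowed. Generating new directions of motion by fast excursions is the saturation method of Jurdjevic and Kupka \cite{jk}, and controllability of surjective triangular systems with a known model is treated in \cite{kp}. Probing briefly and then acting greedily is the idea of \cite{ornik}. Our local analysis uses backstepping coordinates \cite{kkm}, and our supervisor follows \cite{martensson,fu}. The lower bounds build a plant along the closed-loop trajectory, in the spirit of \cite{xieguo}. The contributions are as follows.
\begin{itemize}
\item We steer an unknown triangular system, seen through an unknown embedding, arbitrarily close to a target observation in arbitrarily short time (Theorem \ref{steer}).
\item We obtain one controller that gives global exponential tracking, with bounded state and input, for all such systems obeying one of countably many growth bounds (Theorem \ref{main}). For explicitly given systems the growth condition is automatic (Corollary \ref{explicit}).
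\item We prove that neither the growth condition nor the structural condition can simply be dropped (Theorems \ref{nogrowth} and \ref{nostructure}).
\end{itemize}

\section{Preliminaries}

\subsection{Latent Dynamic Systems}

Let $M_1,\dots,M_k$ be connected smooth submanifolds of Euclidean spaces, of positive dimension, without boundary, and closed as subsets. Put $M=M_1\times\dots\times M_k$. Norms and differences of points are taken in the ambient spaces. The latent state is $z=(z_1,\dots,z_k)\in M$, the input is $u\in\R^p$, and $s\in\R^l$ is the uncontrollable latent ($l=0$ is allowed). With $z_{k+1}=u$ and $M_{k+1}=\R^p$, the \emph{plant} is
\begin{equation}
\dot z_i=f_i(z_1,\dots,z_{i+1},s)\in T_{z_i}M_i\quad(1\le i\le k),\qquad x=g(z,s)\in\R^m .
\label{plant}
\end{equation}
Derivatives along a submanifold are extended by zero on its normal space, and $G=\partial_zg$. We assume the following.
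\begin{itemize}
\item[(A1)] The maps $f_1,\dots,f_{k-1}$ are $C^2$ and $f_k$ is locally Lipschitz. With the other arguments fixed, $z_{i+1}\mapsto f_i$ maps $M_{i+1}$ onto $T_{z_i}M_i$. For $i<k$ it is also a submersion.
\item[(A2)] The map $g$ is $C^2$ and injective, and $G$ is injective on $T_zM$. Moreover, $|g(z,s)|\to\infty$ as $|z|\to\infty$, uniformly for bounded $s$.
\end{itemize}
System (\ref{chain}) is the case $f_i=z_{i+1}$ for $i<k$ and $f_k=F+Bu$. It satisfies (A1) whenever $F$ and $B$ are locally Lipschitz and $B$ has full row rank.

A \emph{type} is a tuple $\T=(M_1,\dots,M_k,l,\rho)$, where $\rho:[1,\infty)\to[1,\infty)$ is nondecreasing. A plant on these spaces has type $\T$ if the following hold for every $R\ge1$.
\begin{itemize}
\item[(T1)] On $\{|z|,|u|,|s|\le R\}$, the maps $f_i$, $g$ and $G$ are bounded by $\rho(R)$ and are $\rho(R)$-Lipschitz, and $|Gv|\ge|v|/\rho(R)$ for $v\in T_zM$.
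\item[(T2)] If $|s|\le R$ and $|g(z,s)|\le R$, then $|z|\le\rho(R)$.
\item[(T3)] If $|z|,|s|,|v|\le R$ and $v\in T_{z_i}M_i$, then $|f_i(z_1,\dots,z_i,z'_{i+1},s)-v|\le1$ for some $z'_{i+1}\in M_{i+1}$ with $|z'_{i+1}|\le\rho(R)$.
\end{itemize}
By compactness, every plant satisfying (A1) and (A2) has some type. The function $\rho$ may grow arbitrarily fast, and open-loop solutions may escape in finite time.

\subsection{Asymptotic Tracking without Training Data}

The signals satisfy the following assumption.
\begin{itemize}
\item[(A3)] The functions $s:[0,\infty)\to\R^l$ and $z_d:[0,\infty)\to M$ are bounded and globally Lipschitz, and $z_d$ satisfies the first $k-1$ equations of (\ref{plant}).
\end{itemize}
No model is assumed for $s$. The reference $x_d(t)=g(z_d(t),s(t))$ is revealed online, and the objective is $z-z_d\to0$.

At a sampling instant, our controllers may read $x$ and $x_d$. Each reading has an arbitrary error, bounded by a positive tolerance that the controller chooses. The controller then selects an input value and a time for which to hold it. It may also set an \emph{alarm} at a level $\Lambda$, which interrupts the hold as soon as $|x|\ge\Lambda$. A \emph{procedure} is a controller without an alarm that stops after a bounded number of readings and holds, whatever it reads.

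\begin{remark}
The reference is rendered in the current environment. Some condition of this kind is unavoidable without training data. Consider (\ref{chain}), and suppose the reference were $g(z_d,s_d)$ with $s_d$ outside the closure of the range of $s$. Take a smooth $\varphi$ that vanishes on this range but not at $s_d$. The mixing function $g(z+(\varphi(s),0,\dots,0),s)$ then produces the same observations, but assigns a different latent target to the same reference.
\end{remark}

We use two standard facts on bounded subsets of $M$. Points $z,z'$ are joined by a geodesic of length $O(|z'-z|)$, and the component of $z'-z$ normal to $T_zM$ is $O(|z'-z|^2)$. In particular, on bounded sets,
\begin{equation}
g(z',s')-g(z,s)=G(z,s)(z'-z)+O\big(|z'-z|^2+|s'-s|\big),
\label{taylor}
\end{equation}
with a constant depending only on the type and the set.

\section{Materials and Methods}

\subsection{Steering and Control for Triangular Systems}

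The controller has three parts. A global procedure brings $x$ near $x_d$ (Section \ref{sec-steer}). A lookup table then makes the error decay (Section \ref{sec-local}). A supervisor searches for a correct type and a correct table (Section \ref{sec-design}).

\subsubsection{Global Steering}
\label{sec-steer}

Fix a type $\T$ and a number $S\ge1$. An \emph{instance} is a plant of type $\T$ together with an $S$-Lipschitz signal $s$ with $|s|\le S$. In this section, all constants and finite sets are independent of the instance and of the starting time.

For $1\le i\le k$ let
\[
E_i(z)=\{0\}\times\dots\times\{0\}\times T_{z_i}M_i\times\dots\times T_{z_k}M_k ,
\]
and let $E_{k+1}(z)=\{0\}$. Let $Q_i(z)$ be the orthogonal projector onto $E_i(z)$, and define
\[
Y_i=(Q_iG^TGQ_i+I-Q_i)^{-1}Q_iG^T,\qquad \Pi_i=GY_i .
\]
Then $\Pi_i$ is the orthogonal projector of $\R^m$ onto $GE_i$. The matrix $Y_i$ has range $E_i$, and $Y_iGv=v$ for $v\in E_i$. By (T1), $Y_i$ and $\Pi_i$ are bounded and Lipschitz in $(z,s)$ on bounded sets.

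For $\xi\in\R^m$, let $\Phi_i^\xi(z,s)$ be the value at $\tau=1$ of the solution of
\begin{equation}
\frac{dc}{d\tau}=Y_i(c,s)\xi,\qquad c(0)=z,
\label{flow}
\end{equation}
with $s$ frozen. This flow moves the observation as nearly along $\xi$ as it can while keeping the blocks $z_1,\dots,z_{i-1}$ fixed. Since $|\frac{d}{d\tau}g(c,s)|\le|\xi|$, condition (T2) shows that the solution exists and is uniformly bounded for bounded $z$ and $\xi$.

A \emph{word} is a finite sequence $a=(\xi_1,\dots,\xi_n)$. Write $\Phi_i^a$ for the result of applying $\Phi_i^{\xi_1},\dots,\Phi_i^{\xi_n}$ in turn. By Gronwall's inequality it is Lipschitz in $(z,s)$ on bounded sets. The word $\bar a=(-\xi_n,\dots,-\xi_1)$ gives its inverse, and this holds for every plant. This is how experiments will be undone without a model.

\begin{lemma}
\label{net}
For all $i\le k$ and $R,\epsilon>0$ there is a finite set of words with the following property. If $|s|\le S$, $|z|,|z'|\le R$, and $z_j=z_j'$ for $j<i$, then $|\Phi_i^a(z,s)-z'|\le\epsilon$ for some word $a$ in the set.
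\end{lemma}

\begin{proof}
Join $z$ to $z'$ by a minimizing geodesic $c:[0,1]\to M$. Its first $i-1$ blocks are constant, and $c,c',c''$ are uniformly bounded. Hence $\xi(\tau)=G(c(\tau),s)c'(\tau)$ is uniformly bounded and Lipschitz, and $c'=Y_i(c,s)\xi(\tau)$. For any $\eta>0$, all such functions $\xi(\cdot)$ are uniformly within $\eta$ of one finite set of step functions. A step function defines a word, whose letters are its values multiplied by the step lengths. The corresponding trajectories are uniformly bounded by (T2), so Gronwall's inequality gives an endpoint error $O(\eta)$.
\end{proof}

The next lemma is the core of the paper. It shows that the unknown plant can be made to execute the unknown flows (\ref{flow}).

\begin{lemma}
\label{emulate}
Let $1\le i\le k+1$ and $R,\epsilon>0$. For each $|\xi|\le R$ there is a procedure with the following property. In every instance, if it starts at time $t_0$ with $|z(t_0)|\le R$, then it lasts at most $\epsilon$ and ends within $\epsilon$ of $\Phi_i^\xi(z(t_0),s(t_0))$. The number of samples, the inputs, and the states visited are bounded in terms of $\T,S,R,\epsilon$.
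\end{lemma}

\begin{proof}
If the statement holds at level $i$, then it also holds at that level for any fixed word. Indeed, we can run the letters in turn with a larger $R$ and a smaller $\epsilon$, because the flows are Lipschitz in $(z,s)$ and $s$ is Lipschitz in time. We call this \emph{executing} the word with accuracy $\epsilon$.

We use downward induction on $i$. For $i=k+1$ the flow is the identity and the procedure does nothing. Let $i\le k$, and assume the statement at level $i+1$ for all radii and accuracies. Choose $R_1$ so that the solutions of (\ref{flow}) with $|z|,|\xi|\le R$ satisfy $|c|\le R_1-2$ on $[0,1]$. Let $\beta$ bound $|Y_i\xi|$ for $|z|\le R_1$ and $|\xi|\le R$.

The construction has a large gain $A\ge1$ and a time step $\theta$ that is small depending on $A$. Constants in $O(\cdot)$ depend only on $\T,S,R$. Those in $O_A(\cdot)$ may also depend on $A$, but not on $\theta$. In particular, an $O_A(\theta^2)$ term is $O(\theta)$ once $\theta$ is small enough.

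\textbf{Step 1: actions.} If $i=k$, an \emph{action} is an input value $a$, and we put $v_a(z,s)=f_k(z,a,s)$. If $i<k$, an action is a word $a$, and we put
\[
v_a(z,s)=f_i(z_1,\dots,z_i,z^*_{i+1},s),\qquad z^*=\Phi_{i+1}^a(z,s).
\]
There is a finite set $\mathcal A$ of actions, depending on $A$, such that
\begin{equation}
\min_{a\in\mathcal A}|v_a(z,s)-v|\le2
\quad\text{whenever } |z|\le R_1,\ |s|\le S,\ v\in T_{z_i}M_i,\ |v|\le\beta A .
\label{actions}
\end{equation}
For $i=k$ this follows from (T3), (T1) and a fine net of inputs. For $i<k$, take $z'_{i+1}$ from (T3), let $z'$ be $z$ with this block substituted, and use Lemma \ref{net} at level $i+1$ together with (T1). We regard vectors of $T_{z_i}M_i$ as elements of $E_i(z)$ whose other blocks vanish.

\textbf{Step 2: an excursion.} Start from $(z,s)$ with $|z|\le R_1$ and observation $x$, and fix $a\in\mathcal A$. If $i=k$, hold $u=a$ for time $\theta$. If $i<k$, execute $a$ at level $i+1$, hold $u=0$ for time $\theta$, and execute $\bar a$ at level $i+1$. Both executions have accuracy $\theta^2$. Denote the resulting state and observation by $z'$ and $x'$. We claim that
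\begin{equation}
z'-z=O_A(\theta),\qquad z'_i-z_i=\theta v_a+O_A(\theta^2),\qquad z'_j-z_j=O(\theta)\quad(j<i).
\label{excursion}
\end{equation}
For $i=k$ this is immediate from (\ref{plant}). For $i<k$, the state during the hold is $z^*+O_A(\theta)$. The map $\Phi_{i+1}^{\bar a}$ is $O_A(1)$-Lipschitz and sends $(z^*,s)$ to $z$, which gives the first estimate. Each execution changes the blocks $j\le i$ by at most $\theta^2$. The hold changes them by $\theta f_j(z^*_1,\dots,z^*_{j+1},s)+O_A(\theta^2)$. For $j=i$ this gives the second estimate. For $j<i$ the arguments of $f_j$ are blocks of $z$ itself, so $f_j=O(1)$ independently of $A$. This gives the third.

The remaining blocks of $z'-z$ lie in $E_{i+1}(z)$ up to $O_A(\theta^2)$. Thus (\ref{taylor}) and (\ref{excursion}) give
\begin{equation}
(I-\Pi_{i+1})(x'-x)=\theta(I-\Pi_{i+1})Gv_a+O(\theta),
\label{normal}
\end{equation}
where all matrices are evaluated at $(z,s)$.

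\textbf{Step 3: a correction.} The component $\Pi_{i+1}(x'-x)$ may be far larger than the useful displacement (\ref{normal}), so we remove it by feedback. Compute
\[
\zeta=x+\theta A\xi-x'=O_A(\theta)
\]
from readings with tolerance $\theta^2$. Run the level $i+1$ procedure for the computed vector, with accuracy $\theta^2$. (If the computed vector has norm above $1$, skip this step. For small $\theta$ this does not occur in an instance.) The state changes by $Y_{i+1}\zeta+O_A(\theta^2)$, and the observation changes by $\Pi_{i+1}\zeta+O_A(\theta^2)$. By (\ref{normal}), the final values $z'',x''$ satisfy
\begin{equation}
z''-z=O_A(\theta),\qquad x''-x=\theta X_a(z,s)+O(\theta),
\label{probe}
\end{equation}
where
\[
X_a=(I-\Pi_{i+1})Gv_a+A\Pi_{i+1}\xi\ \in\ GE_i .
\]
We call Steps 2 and 3 together a \emph{probe} of size $\theta$ with action $a$. It lasts at most $\theta+3\theta^2$.

\textbf{Step 4: selecting an action.} A \emph{round} starts at a point $(z,s)$ with $|z|\le R_1-1$. For each $a\in\mathcal A$ in turn, perform a probe of size $\theta^2$, measure the change in observation with tolerance $\theta^4$, and divide it by $\theta^2$. Call the quotient $d_a$. Choose $a^*$ minimizing $|d_a-A\xi|$, and perform a probe of size $\theta$ with action $a^*$.

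Every probe in the round starts at $(z,s)+O_A(\theta^2)$, and $X_a$ is $O_A(1)$-Lipschitz. So (\ref{probe}) gives $d_a=X_a(z,s)+O(1)$.

Let $v$ be the $i$-th block of $AY_i\xi$. Then $AY_i\xi-v\in E_{i+1}$, and therefore $(I-\Pi_{i+1})Gv=A(\Pi_i-\Pi_{i+1})\xi$. By (\ref{actions}), some action has $X_a=A\Pi_i\xi+O(1)$. The selected action consequently satisfies
\[
|X_{a^*}-A\xi|\le A|(I-\Pi_i)\xi|+O(1).
\]
Since $X_{a^*}\in GE_i$, orthogonality gives
\[
|X_{a^*}-A\Pi_i\xi|^2=|X_{a^*}-A\xi|^2-A^2|(I-\Pi_i)\xi|^2=O(A).
\]
Hence the round changes the observation by $\theta A\Pi_i\xi+O(\theta\sqrt A)$, and it changes the state by $O_A(\theta)$. Apply $Y_1$ to (\ref{taylor}), using $Y_1G=Q_1$ and $Y_1\Pi_i=Y_i$. The state $z^+$ after the round satisfies
\begin{equation}
z^+=z+\theta A\,Y_i(z,s)\xi+O(\theta\sqrt A).
\label{round}
\end{equation}
For small $\theta$, the round lasts at most $2\theta$.

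\textbf{Step 5: iteration.} Put $\theta=1/(AN)$ and perform $N$ rounds. They last at most $2/A$ in total, so $s=s(t_0)+O(1/A)$ throughout. Let $z^n$ be the state after $n$ rounds. As long as $|z^n|\le R_1-1$, equation (\ref{round}) reads
\[
z^{n+1}=z^n+\frac1N\,Y_i(z^n,s(t_0))\xi+O\Big(\frac1{N\sqrt A}\Big).
\]
This is a perturbed Euler scheme for (\ref{flow}). The discrete Gronwall inequality gives $|z^n-c(n/N)|=O(A^{-1/2}+N^{-1})$. Choose $A$ large and then $N$ large, so that $2/A\le\epsilon$, the step $\theta$ is small enough for Steps 2--4, and this error is at most $\min(\epsilon,1)$. The condition $|z^n|\le R_1-1$ then holds by induction on $n$.

The choices of $A$, $\mathcal A$ and $N$ do not depend on $\xi$. The procedure consists of a bounded number of holds and of calls to level $i+1$ with fixed radii and accuracies. This gives the remaining bounds.
\end{proof}

\begin{theorem}
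\label{steer}
For every type $\T$ and all $S\ge1$ and $R,\delta,T>0$, there are a procedure and a constant $C$ with the following property. Consider any instance and any $S$-Lipschitz curve $z_d$ in $M$ with $|z_d|\le S$. If the procedure starts from $|z|\le R$, then it stops within time $T$ with $|x-x_d|\le\delta$, and $|z|,|x|,|u|\le C$ while it runs.
\end{theorem}

\begin{proof}
Let $z^0,s^0,x_d^0$ be the initial values. By Lemma \ref{net} with $i=1$ and by (T1), there are words $a_1,\dots,a_n$, independent of the instance, such that one of the vectors
\[
\Delta_j=g\big(\Phi_1^{a_j}(z^0,s^0),s^0\big)-x_d^0
\]
has norm at most $\delta/8$. Execute $a_1,\bar a_1,a_2,\bar a_2,\dots,a_n$ at level $1$. For the exact flows, each $\bar a_j$ returns the state to $z^0$. By Lemma \ref{emulate}, we may therefore choose the accuracies so that the total time is at most $T$ and $|x-x_d-\Delta_j|\le\delta/8$ at the end of each $a_j$.

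At these instants read $x$ and $x_d$ with tolerance $\delta/8$, and stop if their measured distance is at most $\delta/2$. This happens for some $j$, and the true distance is then at most $3\delta/4$. The bounds follow from Lemma \ref{emulate} and (T1).
\end{proof}

\subsubsection{Local Tracking}
\label{sec-local}

Steering uses large excursions, so it cannot keep the error small. Near the reference, however, it is enough to know $x_d$ and the direction of $x-x_d$ to a fixed finite resolution.

A \emph{table} is a map $\kappa:\R^{2m}\to\mathbb Q^p$ that is constant on the half-open cubes of some dyadic grid and vanishes outside finitely many of them. There are countably many tables. To \emph{run} $(\kappa,\delta)$ from time $t_0$, where $0<\delta\le1$, put
\[
r(t)=\delta \exp(t_0-t),\qquad t_{j+1}=t_j+r(t_j).
\]
At $t_j$, take readings $\tilde x,\tilde x_d$ with tolerance $r(t_j)$, and apply
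\begin{equation}
u=\kappa\Big(\tilde x_d,\ \frac{\tilde x-\tilde x_d}{|\tilde x-\tilde x_d|}\Big)
\label{table}
\end{equation}
on $[t_j,t_{j+1})$, with $0/0=0$. The times $t_j$ do not accumulate, since $r$ is bounded below on bounded intervals.

\begin{lemma}
\label{local}
Fix a plant and signals satisfying (A1)--(A3). There are a table $\kappa$, an integer $K$ and $\delta_0\in(0,1]$ with the following property. If $\delta\le\delta_0$ and $|x(t_0)-x_d(t_0)|\le\delta$ at some time $t_0$, then running $(\kappa,\delta)$ from $t_0$ gives $|x(t)-x_d(t)|\le Kr(t)$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Constants may now depend on the plant and the signals, but not on $t_0$. Put $e=z-z_d$ and $y=(z_d,s)$. The closure $\mathcal K$ of the range of $y$ is compact. We have
\begin{equation}
|e|\le C|x-x_d|\qquad\text{whenever }|x-x_d|\le1 .
\label{bilip}
\end{equation}
Indeed, such $z$ lie in a compact set by (A2). Along a sequence with $|x-x_d|/|e|\to0$, injectivity of $g$ would force $e\to0$. This contradicts (\ref{taylor}) and the injectivity of $G$.

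\textbf{Step 1: error coordinates.} For $i<k$ let $J_i(y)=\partial f_i/\partial z_{i+1}$. It has constant rank by (A1), so its pseudoinverse $J_i^+$ is $C^1$ in $y$ and Lipschitz along the reference. The product $J_iJ_i^+$ is the orthogonal projector onto $T_{z_{d,i}}M_i$, and the range of $J_i^+$ is tangent to $M_{i+1}$. With gains $\lambda_i$ to be chosen, define $w=W(y)e$ by
\[
w_1=e_1,\qquad w_{i+1}=e_{i+1}+\lambda_iJ_i^+w_i ,
\]
and put $\|w\|=\max_i|w_i|$. The matrices $W$ and $W^{-1}$ are bounded on $\mathcal K$ and preserve $T_{z_d}M$. The vectors $w$ and $e$ have the same normal component, which is $O(|e|^2)$.

For $i<k$ and $|e|\le1$, assumption (A3) gives
\[
\dot e_i=J_ie_{i+1}+O(|e_1|+\dots+|e_i|+|e|^2).
\]
Substituting $e_{i+1}=w_{i+1}-\lambda_iJ_i^+w_i$ and using induction on $i$, we obtain almost everywhere
\[
|\dot w_i+\lambda_iw_i|\le C_i\|w\|+C|e|^2 .
\]
Here $C$ may depend on all the gains, but $C_i$ depends only on $\lambda_1,\dots,\lambda_{i-1}$. Choose $\lambda_i=C_i+3$ in turn. For sufficiently small $\|w\|>0$, we then have almost everywhere
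\begin{equation}
\frac{d}{dt}|w_i|\le-2\|w\|\qquad\text{if } |w_i|=\|w\| ,
\label{decrease}
\end{equation}
for each $i<k$. The last block satisfies $|\dot w_k-f_k(z,u,s)|\le b_0$ when $|e|\le1$, with $b_0$ independent of $u$. We now choose a table that enforces (\ref{decrease}) for $i=k$.

\textbf{Step 2: the table.} Consider the compact set
\[
\Sigma=\{(y,v):\ y\in\mathcal K,\ v\in T_{z_d}M,\ |(W(y)v)_k|=\|W(y)v\|=1\}
\]
and the continuous map $\chi(y,v)=\big(g(y),\,G(y)v/|G(y)v|\big)$. Its first component determines $y$. Its second determines the ray through $v$, and hence $v$. So $\chi$ is a homeomorphism onto its image.

By (A1), for every $(y,v)\in\Sigma$ there is $u\in\mathbb Q^p$ with
\begin{equation}
\big\langle (W(y)v)_k,\ f_k(z_d,u,s)\big\rangle<-b_0-2 .
\label{push}
\end{equation}
For fixed $u$ this is an open condition, so we obtain a finite open cover of $\chi(\Sigma)$. Let $4\eta$ be a Lebesgue number of the cover, and take dyadic cubes of diameter at most $\eta$. The points of $\chi(\Sigma)$ within distance $\eta$ of a given cube form a set of diameter at most $3\eta$, so one input satisfies (\ref{push}) at all of them. Assign that input to the cube, or $0$ if the set is empty. This defines a table for which
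\begin{equation}
u=\kappa(c)\ \text{ satisfies (\ref{push}) whenever }(y,v)\in\Sigma\text{ and }|c-\chi(y,v)|\le\eta .
\label{robust}
\end{equation}

\textbf{Step 3: invariance.} Let $V=\|w\|/r$. We choose a constant $L$ large and then $\delta_0$ so that $L\delta_0$ is small. The constants below are independent of both. By (\ref{bilip}), $V(t_0)\le L$. Consider the solution up to the first time at which $V=2L$. On this interval $|e|=O(L\delta_0)\le1$ and $u$ takes finitely many values, so $x$ and $x_d$ have bounded speed. The latest readings therefore differ from the current $x$ and $x_d$ by $O(r)$.

Suppose that $V\ge L$ and $|w_k|=\|w\|$ at some time. By (\ref{bilip}), $|x-x_d|\ge Lr/C$. So the argument of $\kappa$ in (\ref{table}) is within $O(\delta_0+1/L)$ of $(x_d,(x-x_d)/|x-x_d|)$.

Project $w/\|w\|$ onto $T_{z_d}M$, rescale its last block to unit length, and apply $W^{-1}$. This gives $v$ with $(y,v)\in\Sigma$ and $v=e/\|w\|+O(|e|)$. Since $x-x_d=G(y)e+O(|e|^2)$, the argument of $\kappa$ is within $O(L\delta_0+1/L)\le\eta$ of $\chi(y,v)$. By (\ref{robust}),
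\[
\frac{d}{dt}|w_k|\le(-b_0-2)+b_0+O(|e|)\le-1\le-2\|w\| .
\]
Thus (\ref{decrease}) holds for every maximizing index when $L\le V\le2L$. It follows that $\dot V\le-V$ almost everywhere in that range, so $V$ never exceeds $L$. The solution is therefore global, and $|x-x_d|=O(Lr)$.
\end{proof}

\subsubsection{Controller Design}
\label{sec-design}

Fix $m$, $p$ and a countable set $\mathcal T$ of types. List all tuples $(\T,S,\kappa,K,\delta)$, where $\T\in\mathcal T$, $\kappa$ is a table, and $S$, $K$, $1/\delta$ are positive integers. The controller goes through the list and makes the following \emph{attempt} with each tuple. Here $\rho$ is the growth function of $\T$.
\begin{enumerate}
\item Read $\tilde x$ with tolerance $1$, and put $R_0=\max(S,\lceil|\tilde x|\rceil+1)$. Take the procedure and the constant $C$ of Theorem \ref{steer} for $\T$, $S$, $R=\rho(R_0)$, $\delta$ and $T=1$. Set the alarm at $\Lambda=R_0+C+\rho(S)+K+1$.
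\item Run this procedure until it stops.
\item Run $(\kappa,\delta)$ for as long as the readings satisfy $|\tilde x-\tilde x_d|\le(K+2)r(t_j)$.
\end{enumerate}
The attempt ends when the alarm rings or the test in step 3 fails. The next attempt starts from the current state.

\begin{theorem}
\label{main}
Suppose that the plant and the signals satisfy (A1)--(A3), and that the plant has a type in $\mathcal T$. Then, from every initial state, the controller above gives the following.
\begin{enumerate}
\item The solution exists on $[0,\infty)$, both $z$ and $u$ are bounded, and every bounded time interval contains finitely many samples.
\item There are finitely many attempts, so after a finite time one fixed table is in use.
\item There is a constant $C'$ with $|z(t)-z_d(t)|\le C'\exp(-t)$ for all $t\ge0$.
\end{enumerate}
The controller depends only on $m$, $p$ and $\mathcal T$.
\end{theorem}

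\begin{proof}
During any attempt $|x|\le\Lambda$. By (A2) the state stays in a compact set, whether or not the tuple describes the plant. Step 2 uses finitely many samples, and the sampling times in step 3 do not accumulate. So an attempt either ends after finitely many samples or runs for all future time.

Call a tuple \emph{correct} if the plant has type $\T$, the number $S$ bounds $|s|$, $|z_d|$ and their Lipschitz constants, $\kappa$ and $K$ are as in Lemma \ref{local}, and $\delta\le\delta_0$. A correct tuple exists, and correctness does not depend on the time or state at which the attempt begins.

In an attempt with a correct tuple, (T2) gives $|z|\le\rho(R_0)$ at the start. By Theorem \ref{steer}, step 2 keeps $|x|\le C<\Lambda$ and ends with $|x-x_d|\le\delta$. By Lemma \ref{local}, step 3 keeps $|x-x_d|\le Kr$. Hence $|x|\le\rho(S)+K<\Lambda$ and every test is passed. This attempt never ends. Consequently, some attempt at or before the first correct tuple never ends.

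Consider this last attempt, whose tuple need not be correct. In its step 3 the state is bounded and $u$ takes finitely many values, so $x-x_d$ has bounded speed. The tests give $|x(t_j)-x_d(t_j)|\le(K+4)r(t_j)$. Since $t_{j+1}-t_j=r(t_j)$, we get $|x-x_d|=O(r(t))$ throughout step 3. Now (\ref{bilip}) gives the exponential estimate for large $t$. Before step 3 of the last attempt there are only finitely many holds, with bounded state. All three conclusions follow.
\end{proof}

We add two remarks on Theorem \ref{main}.
\begin{itemize}
\item No encoder is constructed, and neither the order nor the latent dimension needs to be identified. The theorem does not follow from enumerating models or semiglobal controllers, because failed trials can push the state out of the region where later ones work. Theorem \ref{steer} removes this obstacle: one tuple succeeds from every state.
\item If every tuple is listed infinitely often, finitely many readings may violate their tolerances. Indeed, a correct tuple tried after the last such reading never fails, and an endless attempt is analyzed as before. Suppose the $j$-th reading, with tolerance $\nu_j$, can be formed by averaging $\lceil j^2/\nu_j^2\rceil$ copies of the same sample with independent zero-mean errors of bounded variance. By Chebyshev's inequality and the Borel--Cantelli lemma, the theorem then holds almost surely, without knowledge of the variance.
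\end{itemize}

\subsection{Limits of Control without Training Data}

We now consider arbitrary deterministic controllers. They may use exact continuous-time observations, unlimited memory, and locally integrable inputs. We require only that they be \emph{causal}. This means the following: if the input generated for one plant on $[0,t]$ produces the same observations on a second plant, with the same reference $x_d$, then the controller generates that input for the second plant on $[0,t]$. A controller \emph{succeeds} if the solution exists on $[0,\infty)$ and $z-z_d\to0$. In both results below $l=0$ and the reference is an equilibrium.

When $q$ and $\dot q$ are measured, funnel control keeps the tracking error of $\ddot q=F+bu$, $b\ge1$, bounded without any growth information \cite{berger}. An unknown mixing function changes the situation.

\begin{theorem}
\label{nogrowth}
No causal controller succeeds, from all initial states and for all equilibrium references, on all systems
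\[
\ddot q=F(q,\dot q)+b(q)u,\qquad x=g(q,\dot q),
\]
where $q,u\in\R$, the functions $F$ and $b\ge1$ are smooth, and $g:\R^2\to\R^3$ is a smooth proper embedding.
\end{theorem}

\begin{proof}
Suppose that one does. For smooth $H:\R^2\to[1,\infty)$, consider the member of the class
\[
\dot y=v,\qquad \dot v=u,\qquad x=(y,v,H(y,v)),
\]
with initial state $(0,1)$ and target $(-2,0)$. We construct functions $H_j$ with $H_j(-2,0)=1$, and increasing times $t_j$. Let $\Gamma_j$ be the closed-loop path for $H_j$ on $[0,t_j]$, with endpoint $P_j=(y_j,v_j)$. We maintain
\[
H_j(P_j)>j,\qquad \Gamma_j\subset\{|(y,v)-(0,1)|\le\tfrac12-2^{-j-1}\}.
\]
Start with $H_0=1$ and $t_0=0$, and put $y_{-1}=-1$.

Given $H_j$, choose a closed disc $U_j$ centered at $P_j$, of radius at most $2^{-j-2}$, on which $H_j>j$. Since $v\ge\frac12$ on $\Gamma_j$, this path meets $\{y\ge y_j\}$ only at $P_j$. So the closed sets
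\[
\Gamma_j\cup\{y\le y_{j-1}\}\qquad\text{and}\qquad\{y\ge y_j\}\setminus\operatorname{int}U_j
\]
are disjoint. Choose a smooth $h_j\ge0$ equal to $0$ on the first and to $j+2$ on the second, and put $H_{j+1}=H_j+h_j$. Then
\begin{equation}
H_{j+1}>j\quad\text{on }\{y\ge y_j\}.
\label{wall}
\end{equation}
By causality, the closed loop for $H_{j+1}$ follows $\Gamma_j$ up to $t_j$. It converges to the target, so it reaches $\partial U_j$ after $t_j$. Let $t_{j+1}$ be the first such time. Since $v\ge\frac12$ on $U_j$, we have $y_{j+1}>y_j$, and hence $H_{j+1}(P_{j+1})>j+1$. The bound on $\Gamma_{j+1}$ follows from the radius of $U_j$. This completes the induction.

The numbers $y_j$ increase to some $y^*\le\frac12$, and $t_j\le1$ because $\dot y\ge\frac12$. The sum $H=1+\sum_jh_j$ is locally finite on the half-plane $\{y<y^*\}$, so it is smooth there. By (\ref{wall}), the map $(y,v)\mapsto(y,v,H(y,v))$ is a proper embedding of this half-plane. Put
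\[
q=\phi(y)=y+\frac1{y^*-y}.
\]
The map $(y,v)\mapsto(q,\dot q)=(\phi(y),\phi'(y)v)$ is a diffeomorphism of the half-plane onto $\R^2$, and
\[
\ddot q=\phi''(y)v^2+\phi'(y)u,\qquad\phi'>1 .
\]
In these coordinates the limit system belongs to the class. Since $H=H_j$ on $\Gamma_j$ and at the target, causality shows that its closed loop follows every $\Gamma_j$. Then $q(t_j)\to\infty$ while $t_j\le1$, a contradiction.
\end{proof}

Thus the controller of Theorem \ref{main} exists for every countable set of types, but no controller serves all types at once. The next result shows that known growth does not suffice for general nonlinear dynamics, even when the state is measured.

\begin{theorem}
\label{nostructure}
There is a family of smooth systems $\dot z=f(z,u)$, $x=z\in\R^3$, with a common target equilibrium and the following properties. All members satisfy (T1) and (T2) for one polynomial $\rho$. Each member can be steered to the target from every state and has a controllable linearization there. No causal controller succeeds on all members from $z(0)=0$.
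\end{theorem}

\begin{proof}
Take a smooth $\psi\ge0$ supported in $[0,1]\times[-1,1]$, with $\psi(\frac12,0)>0$. For each sequence $\sigma_1,\sigma_2,\ldots\in\{-1,0,1\}$ with infinitely many nonzero terms, let $z=(y,w,h)$ and
\[
\dot y=1-h,\qquad\dot w=\tanh u_1,\qquad
\dot h=\Big(h^2+\sum_{j:\sigma_j\ne0}\psi(y-2j,\,w-2\sigma_j)\Big)u_2 .
\]
The target is $(0,0,1)$. The supports in the sum are disjoint, which gives a common polynomial bound. The linearization at the target consists of a single and a double integrator.

While $h>0$, the variable $h$ can follow any positive smooth path, and $w$ is steered independently. So the target is reachable. If $h\le0$, keep $u_2=0$, so that $y$ increases, and bring $w$ to $2\sigma_j$ for a distant $j$ with $\sigma_j\neq0$. When $y=2j+\frac12$, a large short pulse in $u_2$ makes $h$ positive.

Now suppose a causal controller succeeds on every member from $z(0)=0$. Assume that $\sigma_1,\dots,\sigma_{j-1}\in\{-1,1\}$ have been chosen so that every member with this prefix has $h=0$ and $y=t$ up to time $2j$. This is true for $j=1$. Take such a member with $\sigma_j=0$. It has $h=0$ up to time $2j+2$. On $[2j,2j+1]$ the variable $w$ moves by at most $1$, so it misses one of $[1,3]$ and $[-3,-1]$. Choose $\sigma_j=\pm1$ so that the missed interval is centered at $2\sigma_j$. By causality, every member with the extended prefix has the same trajectory up to time $2j+2$. The member defined by the whole sequence has $h\equiv0$, a contradiction.
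\end{proof}

\section{Results}

This section applies Theorem \ref{main} to concrete classes of systems. The results are analytical, and no simulations are reported.

\subsection{Results for Explicitly Given Systems}

Let $\R_{\mathrm{an},\exp}$ be the real field with the exponential function and the restricted analytic functions. The maps definable in it, with real parameters, include all finite expressions in arithmetic operations, $\exp$ and $\log$. They therefore include networks of any size with $\tanh$, sigmoid or softplus activations. We use the theorem of van den Dries and Miller \cite{vdd} that every definable function $\R\to\R$ is bounded, for all large arguments, by some iterate $\exp^{\circ N}$ of the exponential.

\begin{corollary}
\label{explicit}
For each $m$ and $p$ there is one controller for which the conclusions of Theorem \ref{main} hold whenever (A1)--(A3) hold, the maps $f_i$ and $g$ are definable in $\R_{\mathrm{an},\exp}$, and each $M_i$ is a finite product of Euclidean spaces, unit spheres of positive dimension, and copies of $SO(3)$.
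\end{corollary}

\begin{proof}
Let $\mathcal T$ consist of the types with such manifolds, any $k$ and $l$, and $\rho=\exp^{\circ N}$ for some $N$. This set is countable. Given a plant, let $\rho_0(R)$ be the infimum of the numbers $c\ge1$ that can replace $\rho(R)$ in (T1)--(T3). The function $\rho_0$ is finite and nondecreasing. It is definable, because these conditions are first-order statements about $f_i$ and $g$. By the cited theorem, $\rho_0+1\le\exp^{\circ N}$ for large $R$. After increasing $N$, this holds for all $R\ge1$. So the plant has a type in $\mathcal T$.
\end{proof}

The signals $s$ and $z_d$ need not be definable.

\subsection{Results for Feedback Linearizable Systems}

Consider a system with measured state $x\in\R^m$. Suppose that an unknown $C^2$ diffeomorphism $z=\Psi(x)$ of $\R^m$ turns it into chains of integrators of unknown lengths, driven by $F(z)+B(z)u$. Here $F$ and $B$ are locally Lipschitz and $B$ has full row rank. Let $z_k$ collect the last variable of each chain, let $z_{k-1}$ collect the preceding variables where they exist, and so on. For $i<k$ the map $f_i$ is a coordinate projection of $z_{i+1}$, and $g=\Psi^{-1}$. So (A1) and (A2) hold. By Theorem \ref{main}, global feedback linearizability and a countable list of growth bounds are sufficient prior information for global tracking. By Theorem \ref{nogrowth}, linearizability alone is not sufficient when the state is seen through an unknown embedding.

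\subsection{Results for Spacecraft Attitude Control}

The example of \cite{zx} is a polynomial attitude model of the form (\ref{chain}). It is observed through a network with activation $0.2a+0.8\log(1+\exp a)$, whose slope lies between $0.2$ and $1$. If the weight matrices have full column rank, the network is a smooth bi-Lipschitz embedding. Corollary \ref{explicit} then applies, with or without the environmental latent, and no training samples or training environments are needed.

The corollary also covers the exact attitude equations
\[
\dot\Theta=\Theta[\omega]_\times,\qquad
J\dot\omega=(J\omega)\times\omega+\tau(\Theta,\omega,u,s),\qquad
x=g(\Theta,\omega,s),
\]
with $M_1=SO(3)$ and $M_2=\R^3$. The map $\omega\mapsto\Theta[\omega]_\times$ is a linear isomorphism onto $T_\Theta SO(3)$. It therefore suffices that the torque $\tau$ be definable, locally Lipschitz and onto $\R^3$ as a function of $u$, and that $g$ be definable and satisfy (A2). The inertia matrix $J$, the actuator directions, any dead zones, and the disturbance torques may all be unknown. Convergence from every attitude is consistent with the obstruction of \cite{bhat}, which concerns continuous time-invariant feedback.

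\section{Discussion}

We have shown that global asymptotic tracking of latent dynamic systems does not require a learned representation. One controller handles nonaffine triangular dynamics of unknown order on manifolds, an unknown mixing function, and uncontrollable latents without a model. The key is that the Euclidean geometry of the observation space defines reversible flows which the plant can execute without being identified. The two impossibility results show where prior knowledge is really needed.

The work has limitations. First, it is an existence result, like the universal controllers for linear systems. The searches are exhaustive and the transient may be very large. We prove convergence, not Lyapunov stability of the supervised loop. Second, exact convergence uses sampling periods and tolerances that tend to zero. Third, in exchange for dispensing with data we assume more about $g$ than \cite{zx} does, namely properness and a growth bound from the list. We also need locally Lipschitz dynamics and a reference rendered in the current environment. A natural next question is how small the transient can be made when a limited amount of training data is available.

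\end{document}
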